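# Reconciling Probability Forecasts with Optimally Few Updates and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roth, Tolbert and Weinstein showed that two models of individual probabilities can be made to agree within $\epsilon$ on all but an $\alpha$ fraction of the population by repeatedly falsifying and patching one of them. Their bounds are $O(1/(\alpha\epsilon^2))$ patches and $\tilde O(\log(1/\delta)/(\alpha^3\epsilon^2))$ samples, where $\delta$ is the failure probability. We obtain the same agreement, and the same improvement per patch, with $O(\log(1/\epsilon))$ patches and $O(\log(1/\delta)/(\alpha\epsilon^2))$ samples. Our guarantees hold on the underlying distribution with no error terms. We then reconcile $k$ models at once, with $O(\log(1/\epsilon))$ patches per model and $O(\log(k/\delta)/(\alpha\epsilon^2))$ samples in total. All of these bounds are optimal up to constant factors. The speedup needs a new procedure: we show that the original one can take $\Omega(1/\epsilon)$ rounds.

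## 1 Introduction

Two lenders can fit equally accurate models to the same records and still give one applicant very different chances of default. The loan is repaid or not just once, so the applicant's own outcome cannot decide between them. Philosophers meet this difficulty when they ask what an individual risk is [Dawid, 2017]. In machine learning it is called predictive multiplicity [Breiman, 2001; Marx et al., 2020].

Roth, Tolbert and Weinstein [2023], henceforth RTW, showed that data can settle such disputes when they affect many people. Where one model is systematically above the other, the average outcome contradicts at least one of them. Shifting the contradicted model by a constant on that group, an operation called a *patch*, lowers its squared error. Their algorithm, Reconcile, repeats this until the models differ by more than $\epsilon$ on less than an $\alpha$ fraction of the population. Its appeal is that nobody is asked to compromise. Each change answers a demonstrated mistake and benefits the party who makes it.

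How many mistakes must be demonstrated, and how much data does that take? RTW's main theorem counts rounds by observing that each lowers a bounded score by $\alpha\epsilon^2/16$. For $\alpha=\epsilon=0.01$ this allows millions of rounds. We show that 24 suffice, and we determine the optimal order of both costs for any number of parties.

### 1.1 Our Results

| Method | Models | Patches per model | Samples |
|---|---|---|---|
| Reconcile (RTW, Theorems 3.1 and 4.1) | 2 | $O\big(\frac1{\alpha\epsilon^2}\big)$ | $\tilde O\big(\frac{\log(1/\delta)}{\alpha^3\epsilon^2}\big)$ |
| Merge [Garg et al., 2019], as adapted by RTW | 2 | $O\big(\frac1{\epsilon^2}\big)$ | $\tilde O\big(\frac{\log(1/\delta)}{\alpha\epsilon^4}\big)$ |
| Contestable models (RTW, Section 5) | $k$ | $O\big(\frac1{\alpha^2\epsilon^4}\big)$ | $\tilde O\big(\frac{\log(k/\delta)\sqrt{\log(1/\delta)}}{\alpha^3\epsilon^6}\big)$ per model |
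| **This paper** | any $k\ge2$ | $\Theta\big(\log\frac1\epsilon\big)$ | $\Theta\big(\frac{\log(k/\delta)}{\alpha\epsilon^2}\big)$ |

In Section 3 we close the gap between two models one scale at a time, starting with the largest. Every conclusion of RTW's main theorem is kept, with the same constants, and the number of rounds falls to $2\lceil\log_{3/2}(1/\epsilon)\rceil$. The reference classes can be listed before any data are seen. In Section 4 we use this to obtain identical conclusions from $O(\log(1/\delta)/(\alpha\epsilon^2))$ samples.

Section 5 treats $k$ models and contains most of the technical work. Settling one pair can unsettle another, so we learn a *mediator* and move every model toward it. The mediator has to be nearly unbiased on reference classes that depend on the mediator itself. We construct one in polynomial time without losing any logarithmic factor in the sample size.

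Section 6 proves the matching lower bounds, and a polynomial lower bound on the number of rounds of Reconcile.

### 1.2 Discussion

**Why not adopt a common ensemble?** Model aggregation produces one model whose squared error is within $O(\log(k/\delta)/n)$ of the best of $k$ candidates [Audibert, 2007; Lecué and Mendelson, 2009]. Parties who all adopt it agree exactly. But it can make the best model worse, and it shows nobody a group on which they were wrong. We require every patch to strictly improve the model that receives it, so a party who holds the true probabilities is never moved. Our sample lower bound also covers aggregation. The stronger requirement therefore costs only a constant factor in data.

**Must anyone be left out?** Our round bound does not involve $\alpha$. With access to the distribution, the same number of rounds gives agreement on every individual (Remark 3.1). We leave an exceptional set only because patches on very small groups gain little and cannot be checked from a small sample.

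**What is not claimed.** The models are fixed before the sample is drawn. RTW's contestable models also accept adaptively chosen challenges, which we do not address. Agreement among $k$ models means that every pair agrees outside a set of mass less than $\alpha$, and that set may depend on the pair. We have not optimized constants, and the one in Section 5 is very large unless all points have small mass (Remark 5.1).

### 1.3 Additional Related Work

Patches come from the multicalibration algorithm of Hébert-Johnson et al. [2018]. Roth and Tolbert [2025] develop the philosophical consequences of reconciliation, and Du et al. [2024] extend it to downstream decisions. Behzad et al. [2025] observe that Reconcile stops within seven rounds in their experiments, and suggest that its bound is loose. They and Haghighat et al. [2026] also reconcile collections of models pair by pair. To our knowledge, none of these works improves the worst-case bounds in the table. Collina et al. [2024] study agreement through conversation between differently informed parties, and Eaton et al. [2026] bound the disagreement of independently trained models.

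Our mediator satisfies a form of outcome indistinguishability [Dwork et al., 2021]. The closest result is that of Noarov and Roth [2026], who learn a deterministic predictor with additive error $\gamma$ on $N$ tests from $\tilde O(\log N/\gamma^2)$ samples. Combined with our choice of reference classes, it would give $\tilde O(\log k/(\alpha^2\epsilon^2))$ samples. We need an error that scales with the mass of the group, and we remove the hidden logarithms.

Several ingredients of our construction are borrowed. From Noarov and Roth we take the use of a separate sample to handle frequent points, and of one random seed per gap between ordered sample points. Combining multiplicative weights with a minimax choice of forecast follows Gupta et al. [2022] and Hart's argument for calibration [see Foster and Vohra, 1998]. Running an online learner in a fixed order of the domain is a device from sample compression [Floyd and Warmuth, 1995; Zhivotovskiy, 2017]. The choice of centers in Lemma B.2 resembles the variational principle of Ekeland [1974].

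## 2 Basic Settings and Definitions

We use the setting of RTW. A distribution $\mathcal D$ generates pairs $(x,y)\in\mathcal X\times\{0,1\}$, where $\mathcal X$ is countable. Write $\mu(G)=\Pr[x\in G]$ and $f^*(x)=\Pr[y=1\mid x]$. A model is a function $f:\mathcal X\to[0,1]$. Throughout, $\alpha,\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, and samples are independent of the input models.

**Definition 2.1.** The *Brier score* of $f$ is $B(f)=\mathbb E[(f(x)-y)^2]$, always evaluated on $\mathcal D$. The *disagreement region* of two models is
$$U_\epsilon(f_1,f_2)=\{x:|f_1(x)-f_2(x)|>\epsilon\}.$$

**Definition 2.2.** A *patch* replaces $f$ by $f+\Delta\mathbf 1_G$, for a set $G\subseteq\mathcal X$ and a number $\Delta$. Its *gain* is $B(f)-B(f+\Delta\mathbf 1_G)$.

Expanding the square gives the following form of RTW's Lemma 3.2.

**Lemma 2.1.** *Let $b=\mathbb E[y-f(x)\mid x\in G]$. The gain of the patch is $\mu(G)(2\Delta b-\Delta^2)$, which is at most $\mu(G)b^2$.*

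RTW measure how strongly $G$ falsifies $f$ by $\mu(G)b^2$. A lower bound on the gain thus shows both that the old model was falsified and that the new one is better.

For later comparison, Reconcile works as follows. While $\mu(U_\epsilon)\ge\alpha$, it splits $U_\epsilon$ according to the sign of $f_1-f_2$ and selects the part $G$ and the model that maximize $\mu(G)b^2$. It patches that model by $b$, rounded to a multiple of $1/M$, where $M=\lceil2/(\sqrt\alpha\epsilon)\rceil$.

## 3 A Faster Reconciliation Procedure

We measure progress by the largest remaining gap between the models, and shrink it geometrically. Set
$$J=\lceil\log_{3/2}(1/\epsilon)\rceil,\qquad s_j=\frac\epsilon2\Big(\frac32\Big)^j,\qquad \alpha_j=0.27\,(0.45)^j\,\alpha .$$
At level $j$ we take steps of size $s_j$ and ignore groups of mass below $\alpha_j$. These choices satisfy
$$2\sum_{j\ge0}\alpha_j<0.99\,\alpha,\qquad \alpha_js_j^2=0.0675\,(1.0125)^j\,\alpha\epsilon^2. \tag{1}$$

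**Definition 3.1.** Given the input models, let $r_J=|f_1-f_2|$. For $j=J-1,\dots,0$ let
$$r_j=r_{j+1}-s_j\mathbf 1[r_{j+1}>2s_j],$$
$$G_j^>=\{f_1>f_2,\ r_{j+1}>2s_j\},\qquad G_j^<=\{f_1<f_2,\ r_{j+1}>2s_j\}.$$

These $2J$ sets depend only on the input models and $\epsilon$.

> **Algorithm 1: ScaleReconcile.** For $j=J-1,\dots,0$ and each $G\in\{G_j^>,G_j^<\}$:
> 1. If $\mu(G)<\alpha_j$, skip $G$.
> 2. Otherwise let $\theta=\mathbb E[y-\bar f(x)\mid x\in G]$, where $\bar f$ is the average of the two current models. If $\theta\ge0$, add $s_j$ on $G$ to the model that is lower there. If $\theta<0$, subtract $s_j$ on $G$ from the model that is higher there.

The first lemma does not depend on the decisions being made correctly.

**Lemma 3.1.** *Whichever sets are skipped, and whichever model is moved on each remaining set:*

1. *When $G_j^\bullet$ is reached, the current models differ on it by more than $2s_j$, in their original order.*
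2. *At every point, both forecasts stay between the two original forecasts.*
3. *At a point that lies in no skipped set, the final models differ by at most $\epsilon$.*

*Proof.* Fix $x$. We show by downward induction that before level $j$ the forecasts are in their original order with gap at least $r_{j+1}(x)$, and that equality holds if no set containing $x$ has been skipped. This is true initially. At level $j$, the point belongs to one of the two sets exactly when $r_{j+1}(x)>2s_j$. In that case $r$ falls by $s_j$. The gap also falls by $s_j$ if the set is patched, and is unchanged if it is skipped. This proves the claim and part 1. Forecasts move only toward each other and never cross, which gives part 2.

For part 3, note that $r_J\le1\le2s_J$, and that $r_{j+1}\le2s_{j+1}=3s_j$ implies $r_j\le2s_j$. Hence $r_0\le2s_0=\epsilon$. ∎

So that the analysis also serves in Section 4, we allow the algorithm to use estimates of $\mu(G)$ and $\theta$.

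**Definition 3.2.** A run is *accurate* if, at every level $j$:

- each skipped set has $\mu(G)\le1.01\alpha_j$;
- each patched set has $\mu(G)\ge0.99\alpha_j$, and the estimate $\hat\theta$ used for it has $|\hat\theta-\theta|\le s_j/50$.

**Lemma 3.2.** *In an accurate run, every patch has gain at least $\alpha\epsilon^2/16$. Its gain is also at least a quarter of the decrease it causes in the mean squared difference between the models.*

*Proof.* Consider a patch on $G$ at level $j$. Write $s=s_j$, and let $\gamma$ be the average gap on $G$ before the patch. By Lemma 3.1, $\gamma>2s$. Suppose $\hat\theta\ge0$, the other case being symmetric. The lower model has
$$b=\theta+\gamma/2\ge\gamma/2-s/50.$$
By Lemma 2.1 and (1), the gain is at least
$$\mu(G)\,s\,(\gamma-1.04s)\ \ge\ 0.96\,\mu(G)s^2\ \ge\ 0.96\cdot0.99\cdot0.0675\,\alpha\epsilon^2\ >\ \frac{\alpha\epsilon^2}{16}.$$
The mean squared difference falls by $\mu(G)s(2\gamma-s)$. Since $\gamma>2s$, we have $2\gamma-s\le4(\gamma-1.04s)$. ∎

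**Theorem 3.1.** *Fix any models $f_1,f_2$ and any distribution $\mathcal D$. Consider a run of Algorithm 1 with exact access to $\mathcal D$, or more generally any accurate run. Let it apply $T_i$ patches to model $i$ and output $f_1',f_2'$. Then:*

1. *$T_1+T_2\le2\lceil\log_{3/2}(1/\epsilon)\rceil$.*
2. *Every patch has gain at least $\alpha\epsilon^2/16$. In particular, $B(f_i')\le B(f_i)-T_i\,\alpha\epsilon^2/16$ for $i=1,2$.*
3. *$\mu(U_\epsilon(f_1',f_2'))<\alpha$.*
4. *The sum of the two Brier scores falls by at least $\frac14\big(\mathbb E(f_1-f_2)^2-\mathbb E(f_1'-f_2')^2\big)$.*

*Proof.* There are $2J$ sets, and each is patched at most once. Conclusions 2 and 4 follow from Lemma 3.2 by summing over patches. By Lemma 3.1, the final disagreement region is covered by the skipped sets. By (1), their total mass is at most $1.01\cdot2\sum_j\alpha_j<\alpha$. ∎

**Remark 3.1.** Conclusions 2 and 3 are those of RTW's theorem, and conclusion 2 implies their round bound as well. Conclusion 4 shows that a large disagreement still yields a large improvement, although there are few rounds. With exact access we may also skip nothing, moving either model on sets of mass zero. Then no patch has negative gain, and after $2J$ patches $U_\epsilon$ is empty.

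## 4 Data Requirements

Now run Algorithm 1 on the empirical distribution of a sample. RTW take a union bound over all possible transcripts of their algorithm. Our reference classes are known in advance, so we need only estimate a few averages on each.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for all $f_1,f_2$ and $\mathcal D$. If Algorithm 1 is run on*
$$n\ge C\,\frac{\log(1/\delta)}{\alpha\epsilon^2}$$
*i.i.d. samples, then with probability at least $1-\delta$ all four conclusions of Theorem 3.1 hold on $\mathcal D$, exactly as stated.*

**Remark 4.1.** This is the order of data needed to estimate the outcome rate, to within $\epsilon$, on one reference class of mass $\alpha$. RTW compare their bound with this benchmark and are a factor $\tilde O(1/\alpha^2)$ above it. Their Brier guarantee also has an additive error, which drops below the gain of one patch only when $n$ is at least of order $\alpha^{-3}\epsilon^{-6}$.

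**Remark 4.2.** The proof needs the labels of only $O((j+1)\log(1/\delta)/s_j^2)$ sample points in each patched set of level $j$. If we may choose which points to label, $O(\log(1/\delta)/\epsilon^2)$ labels therefore suffice, whatever the value of $\alpha$.

The proof is in Appendix A. The growth of $\alpha_js_j^2$ in (1) makes the failure probabilities of the levels summable, so the number of levels costs nothing.

## 5 Reconciling Many Models

**Theorem 5.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given models $f_1,\dots,f_k$ and at least $C\log(k/\delta)/(\alpha\epsilon^2)$ i.i.d. samples from any $\mathcal D$, it patches the models, keeping their values in $[0,1]$. With probability at least $1-\delta$:*

1. *Each model receives at most $2\lceil\log_2(2/\epsilon)\rceil$ patches.*
2. *Every patch has gain at least $\alpha\epsilon^2/512$ on $\mathcal D$.*
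3. *The outputs satisfy $\mu(U_\epsilon(f_i',f_l'))<\alpha$ for all $i,l$.*

If we knew $f^*$, we could expand $f^*-f_i$ in binary and patch $f_i$ one digit at a time. We will use a mediator $h$ in place of $f^*$. It need not be close to $f^*$. It only has to be nearly unbiased on the sets given by the digits of $h-f_i$.

**Definition 5.1.** A *test* $a$ consists of a function $g_a:\mathcal X\times[0,1]\to\{0,1\}$, a sign $\sigma_a\in\{\pm1\}$ and a weight $w_a>0$. For a model $h$, its reference class is $G_a=\{x:g_a(x,h(x))=1\}$.

We choose $h$ one point at a time, while each test bets against our forecasts. The main obstacle is a point that occurs many times in the sample, because one forecast then faces many bets at once. The next lemma overcomes it.

Fix $\eta>0$, and let $P$ be the set of multiples of $1/\lceil1/\eta\rceil$ in $[0,1]$. For $z=(z_0,z_1)\in[0,\infty)^2\setminus\{0\}$ write $m=z_0+z_1$ and $q=z_1/m$. Let $Z=(Z_0,Z_1)$ have independent Poisson coordinates with means $z_0,z_1$. A *rule* $R$ maps each value of $Z$ to a distribution on $P$.

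**Lemma 5.1.** *There is an absolute constant $K\ge120$ with the following property. For every $\eta\le1/K$ and all functions $\lambda_+,\lambda_-:P\to[0,\infty)$, some rule $R$ satisfies*
$$\ell(R,z):=\mathbb E_{Z,\ p\sim R(Z)}\sum_{\sigma=\pm1}\lambda_\sigma(p)\Big(e^{\sigma\eta m(p-q)-K\eta^2m}-1\Big)\le0\qquad\text{for every }z.$$

The proof is in Appendix B.

A *Poisson sample of mean size $n$* consists of a Poisson$(n)$ number of i.i.d. examples. In such a sample, the counts of the different pairs $(x,y)$ are independent Poisson variables.

> **Algorithm 2: Mediate.** The inputs are a finite family of tests, a number $\eta\le1/K$, and independent Poisson samples $D,D'$ of mean size $n$.
>
> Set $W_a=w_a$ and draw a uniform random seed. For each $x$ in a fixed enumeration of $\mathcal X$:
> 1. Let $R$ be the rule of Lemma 5.1 for $\lambda_\sigma(p)=\sum_{a:\sigma_a=\sigma}W_a\,g_a(x,p)$.
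> 2. Let $Z$ count the copies of $(x,0)$ and $(x,1)$ in $D'$. Use the current seed to draw $h(x)$ from $R(Z)$.
> 3. For each example $(x,y)$ of $D$ at this point, multiply every $W_a$ by $1+\phi_a(x,y)$, where
> $$\phi_a(x,y)=g_a(x,h(x))\big(\sigma_a\eta\,(h(x)-y)-K\eta^2\big).$$
> 4. If $x$ occurs in $D$, draw a new seed.

Weights and seeds change only at points of $D$, so training visits only those points. The samples and finitely many seeds then determine $h$ everywhere. In particular, $h$ is an ordinary deterministic model.

**Theorem 5.2.** *Suppose $\sum_aw_a\le1$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies, for every test $a$,*
$$\sigma_a\,\mathbb E\big[(h(x)-y)\mathbf 1_{G_a}(x)\big]\le(K+8)\,\eta\,\mu(G_a)+\frac2{\eta n}\log\frac2{\delta w_a}.$$

*Proof.* We have $|\phi_a|\le2\eta\mathbf 1_{G_a}\le1/2$, so the weights stay positive. We will use the identity $\mathbb E\,t^N=e^{(t-1)\mathbb EN}$ for a Poisson variable $N$.

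*The final weights are small.* Consider the variant that draws a new seed at every point. In both versions, given $D$ and $D'$, the seeds used at the distinct points of $D$ are independent and uniform. No other seed affects the weights. The final weights therefore have the same law in both versions, and we may analyze the variant.

Condition on everything that happens before a point $x$ of positive mass, and put $m=n\mu(\{x\})$ and $q=f^*(x)$. The counts of $D$ at $x$ are independent of $h(x)$. Given $h(x)=p$, the weight $W_a$ is thus multiplied in expectation by
$$\exp\Big(g_a(x,p)\big(\sigma_a\eta m(p-q)-K\eta^2m\big)\Big).$$
So the expected change in $\sum_aW_a$ is $\ell(R,z)\le0$, where $z=(m(1-q),mq)$. By Fatou's lemma, the final weights satisfy $\mathbb E\sum_aW_a\le1$.

*The final weights reflect the distribution.* Return to the actual algorithm, and define
$$V_a=\exp\Big(n\,\mathbb E_{\mathcal D}\frac{\phi_a}{1+\phi_a}\Big)\prod_{(x,y)\in D}\frac1{1+\phi_a(x,y)}.$$
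Writing $\mathbb E_{\mathcal D}$ as a sum over $x$ expresses $V_a$ as a convergent product with one factor per point. Condition on $D'$ and on the whole sequence of seeds. Then $h(x)$ is determined by the counts of $D$ at earlier points. By the Poisson identity, the factor for $x$ has mean one given those counts. Hence $\mathbb EV_a\le1$, again by Fatou's lemma.

*Conclusion.* By Markov's inequality, with probability at least $1-\delta$ both $\sum_aW_a$ and $\sum_aw_aV_a$ are at most $2/\delta$. On this event, for every $a$,
$$\exp\Big(n\,\mathbb E_{\mathcal D}\frac{\phi_a}{1+\phi_a}\Big)=\frac{W_aV_a}{w_a}\le\Big(\frac2{\delta w_a}\Big)^2.$$
Finally, $\phi_a/(1+\phi_a)\ge\phi_a-2\phi_a^2\ge\phi_a-8\eta^2\mathbf 1_{G_a}$. Take logarithms and divide by $\eta n$. ∎

*Proof of Theorem 5.1.* Set
$$H=\lceil\log_2(2/\epsilon)\rceil,\qquad t_j=2^{j-1}\epsilon,\qquad\beta_j=\frac\alpha{32}\Big(\frac34\Big)^j,\qquad\eta=\frac\epsilon{16(K+8)}.$$

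*The tests.* Let $r_{i,H}(x,p)=|p-f_i(x)|$, and for $j=H-1,\dots,0$ let
$$r_{i,j}=r_{i,j+1}-t_j\mathbf 1[r_{i,j+1}>t_j].$$
Since $t_H\ge1$ and $t_{j+1}=2t_j$, induction gives $0\le r_{i,j}\le t_j$. For each $a=(i,j,\sigma)$ with $0\le j<H$, take the test with sign $\sigma$, weight $2^{-j}/(4k)$, and
$$g_a(x,p)=\mathbf 1\big[\sigma(p-f_i(x))>0\ \text{ and }\ r_{i,j+1}(x,p)>t_j\big].$$
The weights sum to at most one.

*The algorithm.* Split the data into blocks of sizes $2n$, $2n$ and $n$. Take $D$ and $D'$ to be prefixes of the first two blocks, with independent Poisson$(n)$ lengths. If a length exceeds $2n$, stop. This happens with probability at most $2e^{-n/3}\le\delta/3$. Otherwise run Algorithm 2.

For each $i$, go through $j=H-1,\dots,0$ and both signs $\sigma$. If $G_{(i,j,\sigma)}$ contains at least a $\beta_j$ fraction of the third block, add $\sigma t_j$ to model $i$ on that set. If not, skip the set. Conclusion 1 is immediate.

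The induction of Lemma 3.1 applies with $h$ held fixed. Before level $j$, the current model $i$ lies between $f_i$ and $h$. Its distance from $h$ at $x$ is at least $r_{i,j+1}(x,h(x))$, with equality if no set of model $i$ containing $x$ has been skipped. So its values stay in $[0,1]$, and outside its skipped sets it ends within $t_0=\epsilon/2$ of $h$.

*The estimates.* We have $\beta_jt_j\epsilon=(3/2)^j\alpha\epsilon^2/64$ and $t_j\eta<1$. For any desired constant $C'\ge32$, a large enough $C$ therefore ensures that every test $a$ of level $j$ satisfies
$$n\beta_j\ \ge\ n\beta_jt_j\eta\ \ge\ C'\log\frac6{\delta w_a}. \tag{2}$$
The third block is independent of $h$. By Chernoff bounds and (2), with probability at least $1-\delta/3$, every patched set has mass at least $\beta_j/2$ and every skipped set has mass at most $2\beta_j$. Assume this event and the event of Theorem 5.2 with $\delta/3$. The total failure probability is at most $\delta$.

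*The gains.* On a patched set $G=G_{(i,j,\sigma)}$, Theorem 5.2 and (2) give
$$\sigma\,\mathbb E[h-y\mid G]\le\frac\epsilon{16}+\frac4{\eta n\beta_j}\log\frac6{\delta w_a}\le\frac{t_j}8+\frac{t_j}8.$$
The current model $f$ satisfies $\sigma(h-f)>t_j$ on $G$, so $\sigma\,\mathbb E[y-f\mid G]\ge3t_j/4$. By Lemma 2.1, the gain is at least
$$\frac{\mu(G)t_j^2}2\ge\frac{\beta_jt_j^2}4=\frac{3^j\alpha\epsilon^2}{512}.$$

*Agreement.* The skipped sets of one model have total mass at most $4\sum_{j<H}\beta_j<\alpha/2$. Outside the skipped sets of models $i$ and $l$, both end within $\epsilon/2$ of $h$. This proves conclusion 3. ∎

**Remark 5.1.** The rule of Lemma 5.1 can be computed to sufficient accuracy by linear programming (Appendix B). The algorithm thus runs in polynomial time, given the ability to evaluate the models and to compare points in the enumeration.

If no point has mass above $1/n$, the usual two-point rule from online calibration works with $K=5$. Let $F=\lambda_+-\lambda_-$. Predict $0$ if $F(0)\ge0$, and otherwise predict $1$ if $F(1)\le0$. In the remaining case, mix two adjacent grid points so that $\mathbb EF(p)=0$. In all cases $\mathbb E[F(p)(p-q)]\le\eta\,\mathbb E|F(p)|$. Since $m\le1$, the inequality $e^u-1\le u+u^2$ for $|u|\le1$ bounds the bracket in Lemma 5.1 by $\sigma\eta m(p-q)-\eta^2m$. Hence $\ell(R,z)\le0$.

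## 6 Lower Bounds

The first bound holds even if the distribution is known and patches are allowed to hurt.

**Theorem 6.1.** *Let $\alpha\le1/2$. There are two models and a distribution for which reaching $\mu(U_\epsilon)<\alpha$ takes at least $\log_2(1/(6\epsilon))$ patches. With $k$ models, pairwise agreement can take $\lfloor k/2\rfloor$ times as many in total.*

*Proof.* Let $x$ be uniform on $\{0,\dots,N-1\}$, where $N=\lfloor1/(3\epsilon)\rfloor+1$. Take $f_1(x)=3\epsilon x$ and $f_2=0$. The sets used by $T$ patches divide the domain into at most $2^T$ cells, and on each cell $f_1-f_2$ changes by a constant. Its values there remain at least $3\epsilon$ apart, so at most one point per cell ends in agreement. Hence $2^T>N/2>1/(6\epsilon)$. For $k$ models, include $\lfloor k/2\rfloor$ copies of this pair. ∎

The second bound applies to every method, whether or not it uses patches, and even if it may make the models slightly worse.

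**Theorem 6.2.** *Let $k\ge2$, $\alpha,\epsilon\le1/8$ and $\delta\le1/4$. Suppose an algorithm uses $n$ samples and, for all $f_1,\dots,f_k$ and $\mathcal D$, outputs with probability at least $1-\delta$ models satisfying*
$$B(f_i')\le B(f_i)+\alpha\epsilon^2\quad\text{and}\quad\mu(U_\epsilon(f_i',f_l'))<\alpha\qquad\text{for all }i,l.$$
*Then $n\ge\log(k/\delta)/(3000\,\alpha\epsilon^2)$.*

*Proof.* We use a standard testing argument. Spread mass $8\alpha$ uniformly over a cube $\{0,1\}^d$ with $2^d\ge k$, and put the rest on one extra point. Choose distinct parity functions $\chi_1,\dots,\chi_k$ with values $\pm1$. Let $f_i=1/2+2\epsilon\chi_i$ on the cube and $f_i=1/2$ at the extra point. Let $\mathcal D_i$ be the distribution with $f^*=f_i$.

Any two of the models differ by $4\epsilon$ on mass $4\alpha$ and are equal elsewhere. Their values lie in $[1/4,3/4]$. Bounding KL divergence by $\chi^2$ divergence gives
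$$\mathrm{KL}(\mathcal D_i\|\mathcal D_1)\le4\alpha\cdot\frac{(4\epsilon)^2}{3/16}\le342\,\alpha\epsilon^2.$$

Let $S_i$ be the set of outputs that are successful for $\mathcal D_i$. Under $\mathcal D_i$ we have $B(f_i')-B(f_i)=\mathbb E(f_i'-f_i)^2$. So an output in $S_i$ has $|f_i'-f_i|\le\epsilon$ outside a set of mass at most $\alpha$. An output in $S_i\cap S_l$ would give $|f_i-f_l|\le3\epsilon$ outside a set of mass less than $3\alpha$. This is impossible for $i\ne l$, so the sets $S_i$ are disjoint.

Consequently, for some $i\ne1$, the set $S_i$ has probability at most $\delta/(k-1)$ under $\mathcal D_1$. Under $\mathcal D_i$ it has probability at least $3/4$. The data processing inequality yields
$$342\,\alpha\epsilon^2n\ \ge\ \frac34\log\frac{k-1}\delta-\log2\ \ge\ \frac14\log\frac{k-1}\delta\ \ge\ \frac18\log\frac k\delta.\qquad∎$$

Finally, no sharper analysis of Reconcile could have given a logarithmic round bound.

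**Theorem 6.3.** *Let $\alpha\le1/2$ and $M=\lceil2/(\sqrt\alpha\epsilon)\rceil$. There is an instance on which Reconcile, with exact access to $\mathcal D$, runs for at least*
$$T=\Big\lfloor\min\Big\{\frac1{36\epsilon},\frac{\sqrt M}9\Big\}\Big\rfloor$$
*rounds. As $\epsilon\to0$, this is $\Omega(\epsilon^{-1/2})$ for every such $\alpha$, and $\Omega(1/\epsilon)$ when $\alpha\le\epsilon^2$.*

In the instance, given in Appendix C, the two models repeatedly jump over each other, and each jump settles only one point.

## 7 Conclusion

Agreement reached through falsification costs little. Each party concedes $O(\log(1/\epsilon))$ mistakes and becomes more accurate with each concession. Two parties need the order of data required to check a single reference class, and $k$ parties need only an additional $O(\log k/(\alpha\epsilon^2))$ samples. In the worst case, neither cost can be reduced by more than a constant factor. As in RTW, the parties end with better models that agree, and these need not be the true individual probabilities.

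## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- T. Behzad, S. Casacuberta, E. R. Diana, A. W. Tolbert. Reconciling predictive multiplicity in practice. arXiv:2501.16549, 2025.
- L. Breiman. Statistical modeling: the two cultures. *Statistical Science*, 2001.
- N. Collina, S. Goel, V. Gupta, A. Roth. Tractable agreement protocols. arXiv:2411.19791, 2024.
- P. Dawid. On individual risk. *Synthese*, 2017.
- A. Y. Du, D. Ngo, Z. S. Wu. Reconciling model multiplicity for downstream decision making. arXiv:2405.19667, 2024.
- C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.
- E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.
- I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.
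- S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.
- D. P. Foster, R. V. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- S. Garg, M. P. Kim, O. Reingold. Tracking and improving information in the service of fairness. *EC*, 2019.
- V. Gupta, C. Jung, G. Noarov, M. M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.
- P. Haghighat, H. Anahideh, C. Rudin. Resolving predictive multiplicity for the Rashomon set. arXiv:2601.09071, 2026.
- U. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- G. Lecué, S. Mendelson. Aggregation via empirical risk minimization. *Probability Theory and Related Fields*, 2009.
- C. Marx, F. Calmon, B. Ustun. Predictive multiplicity in classification. *ICML*, 2020.
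- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- A. Roth, A. W. Tolbert. Resolving the reference class problem at scale. *Philosophy of Science*, 2025.
- A. Roth, A. Tolbert, S. Weinstein. Reconciling individual probability forecasts. *FAccT*, 2023. arXiv:2209.01687.
- N. Zhivotovskiy. Optimal learning via local entropies and sample compression. arXiv:1706.01124, 2017.

## A Missing Proofs From Section 4

We use McDiarmid's inequality. If changing one of $N$ independent variables changes a function $\Gamma$ of them by at most $c$, then $\Pr[\Gamma>\mathbb E\Gamma+t]\le\exp(-2t^2/(Nc^2))$.

*Proof of Theorem 4.1.* It suffices to show that the run is accurate with probability at least $1-\delta$. Let $L_j=(j+1)\log(1/\delta)$. We have $(1.0125)^j\ge(j+1)/80$, and $s_j<1/2$ for $j<J$. By (1), for any desired constant $C'$, a large enough $C$ gives
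$$n\alpha_j\ge n\alpha_js_j^2\ge C'L_j\qquad(0\le j<J).$$

Fix $G=G_j^\bullet$, and let $N$ be the number of sample points in it. The set is patched exactly when $N\ge n\alpha_j$. By Chernoff bounds, this decision violates the mass conditions of Definition 3.2 with probability $e^{-\Omega(n\alpha_j)}$.

Now condition on a value $N\ge n\alpha_j$. The examples in $G$ are then i.i.d. from $\mathcal D$ conditioned on $G$. When $G$ is reached, the average of the current models agrees on $G$ with one of the functions
$$\bar f_\xi=\frac{f_1+f_2}2+\frac12\sum_{j<l<J}\xi_l\,s_l\mathbf 1_{G_l^\bullet},\qquad\xi_l\in\{-1,0,1\}.$$
By Lemma 3.1, all of these take values in $[0,1]$. Let $\Gamma$ be the maximum, over $\xi$, of the absolute difference between the empirical and true means of $y-\bar f_\xi$ on $G$. Then $|\hat\theta-\theta|\le\Gamma$, however the earlier decisions depended on the sample.

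The empirical mean of a fixed $[-1,1]$-valued function has expected absolute error at most $1/\sqrt N$. Apply this to $y-(f_1+f_2)/2$ and to each indicator. Since $\sum_{l<J}s_l\le3s_{J-1}<3/2$, the triangle inequality gives
$$\mathbb E\Gamma\le\frac{1+\frac12\sum_{l<J}s_l}{\sqrt N}\le\frac2{\sqrt N}\le\frac{s_j}{100}$$
for large $C'$. Changing one example changes $\Gamma$ by at most $2/N$. Hence
$$\Pr[\Gamma>s_j/50]\le\exp(-Ns_j^2/20000).$$

For large $C'$, the two failure probabilities for $G$ sum to at most $e^{-3L_j}\le\delta2^{-j-2}$. Summing over both sets at every level gives at most $\delta$. ∎

## B Proofs from Section 5

By a minimax argument, Lemma 5.1 reduces to finding a good rule when $z$ is drawn from a known prior. The posterior mean of $q$ is unbiased, but after some observations the posterior may be too spread out. We therefore pool the observations into cells such that the posterior is concentrated given *each* cell.

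Assume $\eta\le1/120$. On $[0,\infty)^2$ define the metric
$$\rho(z,z')=\sum_{i=0}^1\Big(\big|\sqrt{z_i}-\sqrt{z_i'}\big|+\eta\,|z_i-z_i'|\Big).$$
Let $\Lambda$ be the set of pairs of perfect squares, including zero. For every $\zeta\in\Lambda$,
$$\sum_{\zeta'\in\Lambda}e^{-\rho(\zeta,\zeta')}\le\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^2<5. \tag{3}$$
Round the observation to $\hat z=(\lfloor\sqrt{Z_0}\rfloor^2,\lfloor\sqrt{Z_1}\rfloor^2)\in\Lambda$, and put $A(z)=\mathbb E[e^{10\rho(z,\hat z)}\mid z]$.

**Lemma B.1.** *There is an absolute constant $C_1\ge2$ with $A(z)\le C_1e^{C_1\eta^2m}$. Moreover, for nonzero $z,z'$ with parameters $(m,q)$ and $(m',q')$,*
$$m(q-q')^2e^{\eta m|q-q'|}\le4e^{2\rho(z,z')}. \tag{4}$$

*Proof.* Fix a coordinate $i$ with $z_i>0$, since a zero coordinate contributes nothing. The Chernoff exponent for either Poisson tail at a point $a$ is
$$a\log(a/z_i)-a+z_i\ge(\sqrt a-\sqrt{z_i})^2,$$
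where we used $\log t\le t-1$ at $t=\sqrt{z_i/a}$. So $X=|\sqrt{Z_i}-\sqrt{z_i}|$ satisfies $\Pr[X\ge t]\le2e^{-t^2}$, and integrating gives $\mathbb Ee^{X^2/2}\le3$.

Let $Y=|\sqrt{\hat z_i}-\sqrt{z_i}|\le X+1$. Then $\mathbb Ee^{Y^2/4}\le3e^{1/2}<5$. Also $|\hat z_i-z_i|\le Y^2+2Y\sqrt{z_i}$. Using $tY\le Y^2/12+3t^2$ and $\eta\le1/120$, this coordinate contributes to $10\rho(z,\hat z)$ at most
$$10Y+10\eta Y^2+20\eta\sqrt{z_i}\,Y\le Y^2/4+300+1200\eta^2z_i.$$
By independence, $A(z)\le25e^{600}e^{1200\eta^2m}$.

For (4), write $\rho=\rho(z,z')$ and $\bar m=\max(m,m')$. The identity
$$m(q-q')=(1-q')(z_1-z_1')-q'(z_0-z_0'),$$
together with the same identity for $z$ and $z'$ exchanged, gives $\bar m|q-q'|\le\max_i|z_i-z_i'|$. The right side is at most $\rho/\eta$ and at most $2\sqrt{\bar m}\,\rho$. Hence $\eta m|q-q'|\le\rho$ and $m(q-q')^2\le4\rho^2\le4e^\rho$. ∎

**Lemma B.2.** *Let $z$ be drawn from any finitely supported prior. There is a map $c:\Lambda\to\Lambda$ such that, for every $c_0$ in its range, the event $c(\hat z)=c_0$ has positive probability and*
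$$\mathbb E\big[e^{4\rho(z,c_0)}A(z)^{-2}\ \big|\ c(\hat z)=c_0\big]\le25.$$

*Proof.* Let $\pi$ be the marginal law of $\hat z$. Let $c(\zeta)$ maximize $\pi(\zeta')e^{-5\rho(\zeta,\zeta')}$ over $\zeta'\in\Lambda$, choosing $\zeta$ itself if it is a maximizer. The maximum exists and is positive because $\pi$ sums to one.

Suppose $c(\zeta)=c_0$. For every $\zeta'$, the triangle inequality and the choice of $c_0$ give
$$\pi(\zeta')e^{-5\rho(c_0,\zeta')}\le\pi(\zeta')e^{-5\rho(\zeta,\zeta')}e^{5\rho(\zeta,c_0)}\le\pi(c_0).$$
So $c(c_0)=c_0$, and therefore $\Pr[c(\hat z)=c_0]\ge\pi(c_0)>0$.

By the definition of $A$, we have $\Pr[\hat z=\zeta\mid z]\le A(z)e^{-10\rho(z,\zeta)}$. By Jensen's inequality, $\mathbb E[e^{-6\rho(z,\hat z)}\mid z]\ge1/A(z)$. With the triangle inequality, these give
$$\Pr[\hat z=\zeta\mid z]\,\frac{e^{4\rho(z,\zeta)}}{A(z)^2}\le\frac{e^{-6\rho(z,\zeta)}}{A(z)}\le\mathbb E\big[e^{-6\rho(\hat z,\zeta)}\mid z\big].$$
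Average over $z$, then use the choice of $c_0$ and (3):
$$\mathbb E\Big[\mathbf 1[\hat z=\zeta]\,\frac{e^{4\rho(z,\zeta)}}{A(z)^2}\Big]\le\sum_{\zeta'}\pi(\zeta')e^{-6\rho(\zeta',\zeta)}\le5\,\pi(c_0)\,e^{-5\rho(\zeta,c_0)}.$$
Multiply by $e^{4\rho(\zeta,c_0)}$ and sum over all $\zeta$ with $c(\zeta)=c_0$. The triangle inequality and (3) yield
$$\mathbb E\big[\mathbf 1[c(\hat z)=c_0]\,e^{4\rho(z,c_0)}A(z)^{-2}\big]\le25\,\pi(c_0).$$
Divide by $\Pr[c(\hat z)=c_0]\ge\pi(c_0)$. ∎

*Proof of Lemma 5.1.* Let $K'=\lceil100C_1^2\rceil$ and $K=K'+1$, and write $v=K'\eta^2m$.

*A rule for a known prior.* Fix a finitely supported prior $\nu$ on nonzero $z$. Apply Lemma B.2 to the tilted prior $\tilde\nu(z)\propto\nu(z)\,me^{-v}$. Fix a cell $\{c(\hat z)=c_0\}$, and let $\tilde{\mathbb E}$ denote expectation under $\tilde\nu$ conditioned on this cell. Put $\bar p=\tilde{\mathbb E}q$, and let $z'$ be an independent copy of $z$ under this conditional law. Then
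$$\begin{aligned}
\tilde{\mathbb E}\big[m(\bar p-q)^2e^{\eta m|\bar p-q|}\big]
&\le4\,\tilde{\mathbb E}e^{2\rho(z,z')}&&\text{(Jensen in $q'$, then (4))}\\
&\le4\big(\tilde{\mathbb E}e^{2\rho(z,c_0)}\big)^2&&\text{(triangle inequality, independence)}\\
&\le100\,\tilde{\mathbb E}[A(z)^2]&&\text{(Cauchy–Schwarz, Lemma B.2)}\\
&\le K'\,\tilde{\mathbb E}e^{v/2}&&\text{(Lemma B.1).}
\end{aligned}$$

For either sign $\sigma$, let $u=\sigma\eta m(\bar p-q)$, so that $\tilde{\mathbb E}[u/m]=0$. The inequalities $e^u\le1+u+u^2e^{|u|}$ and $e^v\ge1+ve^{v/2}$ give
$$\tilde{\mathbb E}\,\frac{e^u-e^v}m\le\eta^2\,\tilde{\mathbb E}\big[m(\bar p-q)^2e^{\eta m|\bar p-q|}-K'e^{v/2}\big]\le0.$$
Undoing the tilt, this says that
$$\sum_z\nu(z)\Pr[c(\hat z)=c_0\mid z]\,\big(e^{\sigma\eta m(\bar p-q)-K'\eta^2m}-1\big)\le0.$$

On this cell, predict a grid point $p$ within $\eta$ of $\bar p$. Replacing $(\bar p,K')$ by $(p,K)$ does not increase the exponent. Multiply by $\lambda_\sigma(p)\ge0$ and sum over signs and cells. The resulting rule $R$ satisfies $\sum_z\nu(z)\ell(R,z)\le0$.

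*One rule for all $z$.* The rules form a convex set that is compact in the product topology. Each $\ell(\cdot,z)$ is affine, and it is continuous by dominated convergence. For a finite set $S$ of parameters, the vectors $(\ell(R,z))_{z\in S}$ therefore form a compact convex set. If this set missed the nonpositive orthant, a separating hyperplane would give a prior on $S$ under which every rule has positive average loss. We have just excluded this. So the closed sets $\{R:\ell(R,z)\le0\}$ have the finite intersection property, and by compactness they have a common element. ∎

**Computing the rule.** Let $n$ be an integer. Divide $\lambda_\pm$ by the current total weight, so that $\lambda_+(p)+\lambda_-(p)\le1$. Then $\Psi(z)=1+\ell(R,z)$ is the expected factor by which the total weight changes at the current point. Set $\Psi(0)=1$.

Restrict attention to rules that predict $0$ when $Z_0+Z_1>20n$. Require $\ell(R,z)\le n^{-2}$ at the points of $[0,n]^2$ whose coordinates are multiples of $n^{-2}$. This is a linear program of size polynomial in $n$ and $1/\eta$. It is feasible with slack, because truncating the rule of Lemma 5.1 changes $\ell$ by at most $e^{2n}\Pr[\mathrm{Poisson}(2n)>20n]\le e^{-14n}$. Polynomially many bits of precision therefore suffice to find a feasible rule.

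Any feasible rule is good enough. Expanding the Poisson probabilities shows that $e^{2m}\Psi(z)$ is a power series in $(z_0,z_1)$ with nonnegative coefficients. So it is nondecreasing in each coordinate and convex along rays from the origin. Rounding $z\in[0,n]^2$ up to the grid gives $\Psi(z)\le e^{5/n^2}$, which is at most $e^{5m/n}$ when $m\ge1/n$. When $m<1/n$, convexity along the ray gives
$$e^{2m}\Psi(z)\le1+mn\big(e^{2/n+5/n^2}-1\big)\le e^{2m+O(m/n)}.$$
Thus $\Psi(z)\le e^{O(m/n)}$ in both cases. The values of $m$ sum to $n$ over $\mathcal X$, so the expected final total weight is $O(1)$. This adds an absolute constant to the logarithm in Theorem 5.2, and changes only $C$ in Theorem 5.1.

## C Proofs from Section 6

*Proof of Theorem 6.3.* Assume $T\ge1$. We first prescribe a sequence of patches, and then choose labels that make Reconcile follow it.

For $1\le t\le T+1$ let $a_t=(\lceil\epsilon M\rceil+T+1-t)/M$. These are strictly decreasing multiples of $1/M$, all at least $\epsilon$, and
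$$Ta_1\le T\epsilon+2T^2/M\le1/18.$$
Let $x$ be uniform on $\{1,\dots,2T\}$. Put $o(x)=(-1)^{x+1}(a_{x+1}-\epsilon)$ for $x\le T$, and $o(x)=0$ otherwise. Take $f_1=1/2$ and $f_2=1/2+a_1+o$.

*The patches.* In round $t\le T$, add $a_t+a_{t+1}$ on $G_t=\{t,\dots,2T\}$. Apply this patch to model 1 if $t$ is odd, and to model 2 if $t$ is even.

By induction, at the start of round $t$, model 2 minus model 1 equals $(-1)^{t+1}a_t+o(x)$ on $G_t$. On that set $|o(x)|\le a_{t+1}-\epsilon$. So the model about to be raised is the lower one throughout $G_t$, and the gap lies strictly between $\epsilon$ and $a_t+a_{t+1}$. At a point $x<t$, the difference is $(-1)^xa_{x+1}+o(x)=(-1)^x\epsilon$. The disagreement region is therefore exactly $G_t$. The difference has a single sign on it, and its mass exceeds $1/2\ge\alpha$.

*The labels.* Let $v_t$ be the mean on $G_t$ of the raised model after round $t$. On $G_t$, this model is within $a_1$ of $1/2+a_1+\dots+a_{t+1}$. Hence all forecasts stay in $[0,1]$, and
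$$|v_t-1/2|\le3Ta_1,\qquad|v_t-v_{t+1}|\le3a_1.$$
Define $f^*(x)=v_T$ for $x\ge T$, and $f^*(x)=v_x+(2T-x)(v_x-v_{x+1})$ for $x<T$. Then $|f^*-1/2|\le9Ta_1\le1/2$, so these values are probabilities. By telescoping, the mean of $f^*$ on $G_t$ is $v_t$.

In round $t$, the lower model thus has $b=a_t+a_{t+1}$ on $G_t$. For the higher model, $b$ is this number minus the mean gap, which is positive and strictly smaller. Reconcile selects the lower model. Its patch is already a multiple of $1/M$, so rounding leaves it unchanged. Reconcile therefore performs all $T$ prescribed rounds. ∎
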